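\documentclass[10pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=black]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\hZ}{\hat{\mathbf{Z}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\id}{\mathrm{Id}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{KL}

\title{A short proof of concept identifiability for CLAP\\ using likelihood ratios}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
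\maketitle

\begin{abstract}
The main theorem of Taeb, Ruggeri, Schnuck and Yang states that their classifier CLAP, built from two variational autoencoders, predicts optimally and recovers the ground-truth concepts, even in an overparameterized latent space. We give a short, self-contained proof. It rests on one calculation, which shows that the law of the log-likelihood ratios between labels determines the Gaussian distributions of the concepts. The original proof relies on the claim that continuous one-to-one maps preserving Gaussianity are linear, and this claim is false. We use instead the injectivity of the classifier's link function, which is part of the definition of CLAP. Without that injectivity, we show that concept recovery fails while the other conclusions remain true.
\end{abstract}

\section{Introduction}

Suppose a radiologist is shown the features on which a classifier bases its diagnoses. She would like to know whether they are the factors that produced the image, or some mixture of those factors that happens to predict equally well. \citet{taeb} address this question with CLAP (Concept Learning and Prediction), which couples two variational autoencoders through a shared decoder and a sparsity penalty. Their Theorem~1 says that, with infinite noiseless data, the two encoders agree, prediction is optimal, and the predictive features are the true concepts up to scaling and permutation.

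Why should this hold when the decoder is only continuous and one-to-one? The original argument, which has seven lemmas, studies the map between the true and the learned latent spaces. We never analyze that map. A one-to-one decoder leaves the likelihood ratios between labels unchanged. In either latent space their logarithms are quadratic polynomials of a Gaussian vector, and the coefficients can be read off from a moment generating function. Our contributions are the following.

\begin{enumerate}
\item We show that every conditionally Gaussian representation that is sufficient for the label is, after an affine change of coordinates, a vector distributed like the concepts together with independent noise (\emph{Sec.~\ref{sec:lemma}}).
\item From this single lemma we derive the theorem under its original hypotheses, with the number of latent features unknown (\emph{Sec.~\ref{sec:theory}}).
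\item We show that one of those hypotheses, the injectivity of the classifier's link function, cannot be dropped, and we prove what remains without it (\emph{Sec.~\ref{sec:theory}}).
\end{enumerate}

\subsection{Related work}

\textbf{Identifiability from labels.} Comparing log-densities across labels is the standard first step in nonlinear ICA with auxiliary variables \citep{hst,ivae}. \citet{yi} give a general formulation of this step, which leaves a rigidity argument to be supplied for each model. The rank condition of \citet{ivae} needs $2m+1$ labels for $m$ Gaussian features with varying means and variances. \citet{kivva} use distinct variance ratios, as CLAP does, but take the decoder to be piecewise affine. \citet{buchholz} exploit quadratic log-odds for differentiable decoders under single-node interventions. \citet{xi} obtain exact recovery when the priors are fixed in advance; our last step is in that spirit, once the priors have been identified. None of these results contains the CLAP theorem, and we know of no earlier proof of it besides the argument of \citet{taeb}.

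\textbf{Classical tools.} The moment generating function of the log-likelihood ratios is the Hellinger transform of a statistical experiment \citep{lecam}, and reading the spectrum of a Gaussian quadratic form from such a function is standard. Our comparison of diagonal entries and Frobenius norms is the argument behind the theorem that Hermitian matrices with property~L commute \citep{mt,wiegmann}. Our counterexample adapts the radius-dependent rotations of \citet{hp}, which \citet{buchholz} also use. We prove everything we need from these sources.

\section{Modeling the concepts and their estimator}
\label{sec:model}

We recall the setting of \citet{taeb}. The label $\Y$ takes each value in a finite set $\mathcal Y$ with positive probability. The latent vector $\Z=(\Z_c,\Z_s)$ has $m=k_c^\star\ge1$ core features, or concepts, and $k_s^\star$ style features. The data satisfy
\begin{equation}\label{eq:model}
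\X=f^\star(\Z),\qquad
\Z\,|\,\Y=y\ \sim\ P_y\otimes\cN(\mu^\star,G^\star),\qquad
P_y=\cN(\mu_y^\star,D_y^\star),
\end{equation}
where $D_y^\star$ is diagonal. All Gaussian priors are nondegenerate. The Bayes classifier is the continuous map
\[
\eta(z)=\Prob(\Y=\cdot\mid\Z_c=z),\qquad z\in\R^m .
\]

\textbf{The fitted model.} CLAP has $k_c\ge k_c^\star$ core and $k_s\ge k_s^\star$ style coordinates; put $k=k_c+k_s$. Its components are as follows.
\begin{itemize}
\item A decoder $f=f'\circ B$, with $B\in\R^{k\times k}$ and $f'$ continuous and one-to-one.
\item A classifier $\psi=\psi'\circ C$ from a given class $\Psi$, sending the core coordinates to a distribution on $\mathcal Y$. Here $C\in\R^{k_c\times k_c}$, and the link $\psi'$ is continuous and one-to-one \citep[Sec.~3.2, above Eq.~(5)]{taeb}.
\item Gaussian priors $\pi_y$ on $\R^k$, each the product of a core factor with diagonal covariance and a style factor that does not depend on $y$. The prediction branch has its own Gaussian mixture prior $\pi$.
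\item Two encoders, which draw $\hZ^p$ given $\X$, and $\hZ^{cl}$ given $(\X,\Y)$.
\end{itemize}
A coordinate is \emph{used} if its column in $B$ or in $C$ is nonzero. The penalty $\rho$ is the number of used coordinates. The estimated concepts $\hZ_c$ are the entries of $\hZ^p$ whose columns in $C$ are nonzero. As in \citet[Sec.~A.3]{taeb}, the encoders are unrestricted, and $f^\star$ is taken to extend to a continuous one-to-one map on $\R^k$, so that the model contains the truth.\footnote{We use the injectivity of $f'$ and $\psi'$ only on the ranges of $B$ and $C$. If only that much is required of the model, the extension of $f^\star$ is automatic.}

\textbf{The infinite data limit.} Let $Q^p$ and $Q^{cl}$ be the laws of $(\X,\Y,\hZ^p)$ and $(\X,\Y,\hZ^{cl})$. The model's two joint laws are
\[
M^p=\pi(dz)\,\delta_{f(z)}(dx)\,\psi(y\mid z_{1:k_c}),\qquad
M^{cl}=\Prob(\Y=y)\,\pi_y(dz)\,\delta_{f(z)}(dx).
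\]
Up to a constant depending only on the data, the expected sum of the two evidence lower bounds of CLAP is
\begin{equation}\label{eq:objective}
-\KL(Q^p\,\|\,M^p)-\KL(Q^{cl}\,\|\,M^{cl}).
\end{equation}
This form of the objective is meaningful for a noiseless decoder, which has no density. Following \citet[Sec.~A.3]{taeb}, a \emph{population optimum} minimizes $\rho$ among the maximizers of \eqref{eq:objective}.

\begin{assumption}[Concept learning]\label{as:1}
The maps $f^\star$ and $f'$ are continuous and one-to-one. For some labels $y_0,y_1$, the diagonal entries of $D^\star_{y_0}(D^\star_{y_1})^{-1}$ are distinct and different from one.
\end{assumption}

\begin{assumption}[Optimal classifier]\label{as:2}
The class $\Psi$ contains the Bayes classifier. That is, some $\psi'_\star\circ C_\star\in\Psi$ satisfies $\psi'_\star(C_\star z)=\eta(z_{1:m})$ for all $z\in\R^{k_c}$, with $C_\star$ zero outside its first $m$ columns.
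\end{assumption}

The condition on the columns of $C_\star$ is automatic when $\psi_\star'$ is one-to-one.

\section{CLAP: identifiability through likelihood ratios}

\subsection{The linearity argument and its shortcomings}

A tempting approach is to note that $f^{-1}\circ f^\star$ sends Gaussians to Gaussians and to conclude that it is linear. This is step (b) in the proof of Lemma~1 of \citet{taeb}, and it recurs in their Lemma~7. However, rotating each circle about the origin by an angle equal to its radius is a nonlinear homeomorphism that preserves $\cN(0,\id_2)$. Proposition~\ref{prop} below shows that the step fails even under Assumption~\ref{as:1}.

\subsection{Likelihood ratios in place of linearity}
\label{sec:lemma}

What does hold is a statement about distributions, in which no decoder appears.

\begin{lemma}[Sufficient Gaussian representations]\label{lem}
Let Assumption~\ref{as:1} hold. Let $\U\in\R^r$ be nondegenerate Gaussian given each value of $\Y$, and suppose $\Prob(\Y=\cdot\mid\U)=\eta(\Z_c)$ almost surely. Then $r\ge m$, and there is an invertible affine image $\W$ of $\U$ such that, with $\V=\W_{1:m}$:
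\begin{enumerate}
\item[(a)] $\W\,|\,\Y=y\sim P_y\otimes\cN(0,\id_{r-m})$ for every $y$, and $\eta(\V)=\eta(\Z_c)$ almost surely.
\item[(b)] Suppose also that $\mathrm{Cov}(\U\mid\Y=y)=\diag(D_y,G)$, with $D_y$ diagonal and $G$ not depending on $y$. Then one can take $\V=\Lambda\U_I+v$, where $I$ lists $m$ distinct coordinates of the first block, $\Lambda$ is invertible and diagonal, and $v$ is constant.
\end{enumerate}
\end{lemma}

The lemma is proved in Supp.\ Mat.\ Sec.~\ref{sec:prooflemma}.

\subsection{Theoretical guarantees for CLAP}
\label{sec:theory}

\begin{theorem}[Optimal prediction from the ground-truth concepts; {\citealp[Theorem~1]{taeb}}]\label{thm}
Let the data follow \eqref{eq:model}, let $k_c\ge k_c^\star$ and $k_s\ge k_s^\star$, and let Assumptions~\ref{as:1} and~\ref{as:2} hold. A population optimum exists, and at every such optimum $\hZ^p$ and $\hZ^{cl}$ agree almost surely in all used coordinates. Moreover:
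\begin{enumerate}
\item[1)] $\Prob(\Y=\cdot\mid\hZ_c)=\Prob(\Y=\cdot\mid\X)$ almost surely.
\item[2)] $\hZ_c$ has exactly $k_c^\star$ entries, and $\hZ_c=PD\Z_c+u$ almost surely, for a permutation matrix $P$, an invertible diagonal matrix $D$ and a constant vector $u$.
\end{enumerate}
\end{theorem}

The proof is in Supp.\ Mat.\ Sec.~\ref{sec:proofthm}. The statement makes explicit two conventions that the original needs as well. First, the means of the priors are free, so ``up to scaling and permutation'' has to allow a change of origin; $u$ vanishes once the features are centered. Second, the two separately parameterized priors can give an unused coordinate different laws at no cost, so only used coordinates can be compared.

The original argument does not invoke the injectivity of $\psi'$ as a map to label distributions. Every correct proof needs it or a substitute.

\begin{proposition}[The role of the link function]\label{prop}
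In Theorem~\ref{thm}, let the links be continuous but not necessarily one-to-one.
\begin{enumerate}
\item[(i)] The agreement of the encoders and conclusion 1) still hold. Some $m$ of the used core coordinates, rescaled and shifted, form a vector $\V$ with $\V\,|\,\Y=y\sim P_y$ and $\eta(\V)=\eta(\Z_c)$.
\item[(ii)] If the used coordinates are affine functions of $\Z$, then each $V_i$ is a nonconstant affine function of the $i$th concept alone.
\item[(iii)] Conclusion 2) can fail, even with two concepts, two labels and correctly specified dimensions.
\end{enumerate}
\end{proposition}

The proof is in Supp.\ Mat.\ Sec.~\ref{sec:proofprop}. Part (ii) covers the situation that the linearity argument takes for granted.

\section{Future Outlook}

An injective link is a real restriction on the labels (Supp.\ Mat.\ Sec.~\ref{sec:comparison}). Without it, Proposition~\ref{prop} confines the ambiguity in the concepts to the level sets of $\eta$, and it would be useful to know exactly when this ambiguity is trivial. A stable version of Lemma~\ref{lem} would be a first step toward guarantees for finite samples.

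\newpage
\appendix
\section*{\centering Supplementary Material}

\section{Proofs of the theoretical results}

Equalities between random variables hold almost surely. A continuous one-to-one map on a Euclidean space has a Borel inverse on its image. Hence $\X$ and $\Z$ determine each other, and \eqref{eq:model} gives
\begin{equation}\label{eq:bayes}
\Prob(\Y=\cdot\mid\X)=\eta(\Z_c).
\end{equation}
We first derive the theorem from Lemma~\ref{lem}, and then prove the lemma.

\subsection{Proof of Theorem~\ref{thm}}
\label{sec:proofthm}

\textbf{Step 1: exact fits.} Call the parameters an \emph{exact fit} if $Q^p=M^p$ and $Q^{cl}=M^{cl}$. Suppose that
\begin{equation}\label{eq:rep}
\X=f'(u_0+L\W),\qquad \W\,|\,\Y=y\ \sim\ P_y\otimes\cN(0,\id_{r-m}),
\end{equation}
where $f'$ is continuous and one-to-one and $L\in\R^{k\times r}$ has rank $r$. Then there is an exact fit with $\rho=r$. To see this, take the decoder $f'(u_0+\cdot)\circ(L\ \ 0)$, the priors $\pi_y=P_y\otimes\cN(0,\id_{k-m})$ and $\pi=\sum_y\Prob(\Y=y)\pi_y$, and the classifier of Assumption~\ref{as:2}. Let both encoders return $\W$, which is a function of $\X$, followed by $k-r$ independent standard normal variables. All four joint laws then coincide, by Bayes' rule.

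The true model has the form \eqref{eq:rep} once its style features are standardized. So the maximizers of \eqref{eq:objective} are precisely the exact fits, and one of them minimizes the integer $\rho$. Fix any such optimum.

\medskip\noindent
\textbf{Step 2: the encoders agree.} Exactness gives $\X=f'(B\hZ^p)=f'(B\hZ^{cl})$. Thus $\U:=B\hZ^p=B\hZ^{cl}$, and $\U$ and $\X$ determine each other. Given $\Y=y$ we have $\hZ^{cl}\sim\pi_y$, so $\U$ is nondegenerate Gaussian on the range of $B$. Let $r=\operatorname{rank}B$. By \eqref{eq:bayes}, Lemma~\ref{lem}(a) applies to $\U$ and yields a representation \eqref{eq:rep}. Step~1 and minimality now give $\rho\le r$.

Let $J$ index the nonzero columns of $B$. Since $r\le|J|\le\rho\le r$, these columns are linearly independent and $J$ is the set of used coordinates. Therefore $\hZ^p_J=\hZ^{cl}_J$, and this vector is an invertible linear function of $\U$. Lemma~\ref{lem}(b) applies to it, and gives a list $I$ of $m$ used core coordinates such that
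\begin{equation}\label{eq:V}
\V=\Lambda\hZ^p_I+v\qquad\text{satisfies}\qquad \V\,|\,\Y=y\sim P_y,\quad \eta(\V)=\eta(\Z_c).
\end{equation}

\medskip\noindent
\textbf{Step 3: prediction is optimal.} The vector $\hZ^p$ is drawn using $\X$ alone and it determines $\X$. Hence $\Prob(\Y=\cdot\mid\hZ^p)=\Prob(\Y=\cdot\mid\X)$. As $Q^p=M^p$, this reads
\begin{equation}\label{eq:pred}
\psi'(C\hZ^p_{1:k_c})=\Prob(\Y=\cdot\mid\X)=\eta(\Lambda\hZ^p_I+v),
\end{equation}
where the second equality uses \eqref{eq:bayes} and \eqref{eq:V}. The left side is a function of $\hZ_c$. This proves 1).

\medskip\noindent
\textbf{Step 4: the concepts are recovered.} We claim that $\eta$ is one-to-one. If $\eta(z)=\eta(z')$, then $C_\star(z-z',0)=0$, because $\psi'_\star$ is one-to-one. So $\eta$ is constant along every line in the direction $z-z'$, and so is the log-odds $\log(\eta_{y_1}/\eta_{y_0})$. The log-odds is a quadratic polynomial with Hessian $(D^\star_{y_0})^{-1}-(D^\star_{y_1})^{-1}$, which is invertible by Assumption~\ref{as:1}. Hence $z=z'$.

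By \eqref{eq:V}, it follows that $\Z_c=\Lambda\hZ^p_I+v$. Finally, $\hZ^p\sim\pi$ has a positive density, so \eqref{eq:pred} and continuity give $\psi'(Cz)=\eta(\Lambda z_I+v)$ for all $z\in\R^{k_c}$. Since $\psi'$ and $\eta$ are one-to-one, $Cz=0$ if and only if $z_I=0$. The nonzero columns of $C$ are therefore exactly those in $I$, which proves 2). \qed

\subsection{Proof of Lemma~\ref{lem}}
\label{sec:prooflemma}

After affine changes of coordinates, made coordinatewise for $\Z_c$, we may assume that $\Z_c$ and $\U$ are standard normal given $\Y=y_0$. Let $p_y$ and $\tilde p_y$ be their densities given $\Y=y$. For $\theta\in\R^{\mathcal Y}$ write
\[
\ell_\theta(z)=\sum_y\theta_y\log\frac{p_y(z)}{p_{y_0}(z)}=\tfrac12z^TAz+b^Tz+c,
\]
and define $\tilde\ell_\theta,\tilde A,\tilde b,\tilde c$ from $\tilde p_y$ in the same way, with $\tilde A$ symmetric. All coefficients are linear in $\theta$, and $A=\diag(a_1,\dots,a_m)$. Let $\theta^0$ be the indicator vector of $y_1$. By Assumption~\ref{as:1}, the numbers
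\[
\alpha_i:=a_i(\theta^0)=1-\big[D^\star_{y_0}(D^\star_{y_1})^{-1}\big]_{ii}
\]
are distinct and nonzero. The hypothesis on $\U$ and Bayes' rule give $\ell_\theta(\Z_c)=\tilde\ell_\theta(\U)$. We show that the two polynomials coincide after an orthogonal change of $\U$.

\medskip\noindent
\textbf{The spectrum.} For small $t$, the Gaussian integral gives
\[
\log\mathbb E\big[e^{t\ell_\theta(\Z_c)}\mid\Y=y_0\big]
=-\tfrac12\log\det(\id-tA)+ct+\tfrac12t^2\,b^T(\id-tA)^{-1}b ,
\]
and this equals the same expression in $\tilde A,\tilde b,\tilde c$. Its derivative in $t$ is a rational function. The last two terms contribute no residues, since the derivative of a rational function has none. So for $a\ne0$, the residue at $t=1/a$ is $-\frac12$ times the multiplicity of $a$ as an eigenvalue of $A$. Thus $A$ and $\tilde A$ have the same nonzero eigenvalues, with multiplicities, and the determinants cancel. For every $\theta$ we obtain
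\begin{equation}\label{eq:inv}
\tr\tilde A^n=\tr A^n\ \ (n\ge1),\qquad \tilde c=c,\qquad
\tilde b^T(\id-t\tilde A)^{-1}\tilde b=b^T(\id-tA)^{-1}b .
\end{equation}
Taking $\theta=\theta^0$ shows that $r\ge m$. After an orthogonal change of $\U$, we may assume that $\tilde A(\theta^0)=\diag(\alpha_1,\dots,\alpha_m,0,\dots,0)$.

\medskip\noindent
\textbf{The quadratic terms.} Differentiating $\tr\tilde A^{n+1}=\tr A^{n+1}$ at $\theta^0$ in the direction $\theta$ gives
\[
\sum_{i=1}^m\alpha_i^n\big(\tilde A_{ii}(\theta)-a_i(\theta)\big)=0,\qquad n=1,\dots,m .
\]
This Vandermonde system is invertible, so $\tilde A_{ii}=a_i$ for $i\le m$. Since $\sum_{i,j}\tilde A_{ij}^2=\tr\tilde A^2=\sum_i a_i^2$, all other entries of $\tilde A$ vanish. Hence $\tilde A=\diag(A,0)$ for every $\theta$.

\medskip\noindent
\textbf{The linear terms.} The last identity in \eqref{eq:inv} now reads
\[
\sum_{i\le m}\frac{\tilde b_i^2-b_i^2}{1-ta_i}+\sum_{i>m}\tilde b_i^2=0 .
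\]
For $\theta$ near $\theta^0$ the $a_i$ are distinct and nonzero, so the functions $1$ and $(1-ta_i)^{-1}$ of $t$ are linearly independent. For these $\theta$ we get $\tilde b_i^2=b_i^2$ when $i\le m$, and $\tilde b_i=0$ when $i>m$. Two linear forms whose squares agree on an open set are equal up to sign. After changing the signs of some coordinates of $\U$, which leaves $\tilde A$ unchanged, we therefore have $\tilde b=(b,0)$ for every $\theta$.

\medskip\noindent
\textbf{Conclusion.} Let $\W$ be the transformed vector. We have shown that $\tilde\ell_\theta(w)=\ell_\theta(w_{1:m})$, and $\W$ is still standard normal given $\Y=y_0$. Taking $\theta$ to be the indicator vector of $y$ gives $\W\,|\,\Y=y\sim P_y\otimes\cN(0,\id_{r-m})$. Hence $\eta(\V)=\Prob(\Y=\cdot\mid\W)=\eta(\Z_c)$. Undoing the standardization of $\Z_c$ proves (a).

For (b), standardize $\U$ with the matrix $\diag(D_{y_0},G)^{-1/2}$. Then $\tilde A(\theta^0)=\diag(\id-D_{y_0}D_{y_1}^{-1},0)$ is already diagonal. The orthogonal change can thus be a permutation that moves $m$ coordinates of the first block to the front. All other changes act on these coordinates one at a time. \qed

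\subsection{Proof of Proposition~\ref{prop}}
\label{sec:proofprop}

\textbf{Proof of (i).} Steps 1--3 of Sec.~\ref{sec:proofthm} do not use the injectivity of any link.

\medskip\noindent
\textbf{Proof of (ii).} Standardize $\Z_c$ and $\V$ as in Sec.~\ref{sec:prooflemma}, and standardize $\Z_s$. Both $\Z$ and $\V$ are then standard normal given $\Y=y_0$, so $\V=H\Z$ with $HH^T=\id_m$. Put $A=A(\theta^0)$. Comparing Hessians in $\ell_{\theta^0}(H\Z)=\ell_{\theta^0}(\Z_c)$ gives $H^TAH=\diag(A,0)$, and hence $\diag(A,0)H^T=H^TA$. The $i$th row of $H$ is thus a unit eigenvector of $\diag(A,0)$ for the simple eigenvalue $\alpha_i$, so it equals $\pm e_i$.

\medskip\noindent
\textbf{Proof of (iii).} Take $k_c=k_c^\star=2$, no style features, $f^\star=\id$, and two labels with
\[
P_0=\cN\big(0,\diag(1,\tfrac12)\big),\qquad P_1=\cN\big(0,\diag(\tfrac12,\tfrac13)\big).
\]
The variance ratios are $2$ and $3/2$, so Assumption~\ref{as:1} holds. Assumption~\ref{as:2} holds for any $\Psi$ that contains $\eta\circ\id$. In polar coordinates $(s,\varphi)$, the density of $P_y$ is proportional to
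\[
e^{-(1+y)s^2/2}\,e^{-s^2\sin^2\varphi/2}.
\]
So the conditional law of the angle given the radius $s$ is the same for both labels. Its distribution function, started at $\varphi=0$, is a homeomorphism $F_s:\R/2\pi\mathbb Z\to\R/\mathbb Z$ that depends continuously on $s$. Define
\[
h(s,\varphi)=\big(s,\ F_s^{-1}(F_s(\varphi)+\tfrac18)\big),\qquad h(0)=0 .
\]
This is a homeomorphism of the plane. It preserves both $P_0$ and $P_1$, because $F_s(\varphi)$ is uniform given the radius and the label.

The map $h$ is not affine. Otherwise it would be orthogonal and preserve $P_0$, so it would commute with $\diag(1,\frac12)$ and preserve each axis. But $F_s(\pi/2)=\frac14$, so $h$ sends the positive first axis into the open first quadrant.

Now $\X=h^{-1}(\W)$ with $\W=h(\Z_c)$ is a representation \eqref{eq:rep} with $L=\id$. Step~1 turns it into an exact fit with $\rho=2$ and $\hZ_c=h(\Z_c)$. This is a population optimum, since Lemma~\ref{lem} shows that every exact fit has $\rho\ge\operatorname{rank}B\ge2$. As $h$ is continuous and $\Z_c$ has full support, $\hZ_c$ is not almost surely an affine function of $\Z_c$. \qed

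\section{Comparisons with \citet{taeb}}
\label{sec:comparison}

\textbf{Structure of the proofs.} The original proof treats the correctly specified model first and then passes through three nested optimization problems to handle extra coordinates. Here both cases are settled together by the inequality $r\le|J|\le\rho\le r$. We need no dimension theory, and no regularity of the decoder beyond a measurable inverse.

\textbf{The conditional branch alone.} Lemma~1 of \citet{taeb} asserts that maximizing the label-conditioned bound identifies the concepts under Assumption~\ref{as:1}, with no classifier involved. The example in Proposition~\ref{prop}(iii) has $Q^{cl}=M^{cl}$, so that lemma is false as stated. The classifier is essential to their theorem.

\textbf{The number of labels.} \citet[Sec.~B]{taeb} observe that two labels can satisfy Assumption~\ref{as:1}. Two labels cannot also satisfy Assumption~\ref{as:2} with a one-to-one link, because the single log-odds is symmetric about its stationary point, and so $\eta$ is not one-to-one. The hypotheses of Theorem~\ref{thm} can be met with $m+2$ labels. Take $k_c=m$ and the core distributions
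\[
\cN(0,\id),\qquad \cN(e_1,\id),\ \dots,\ \cN(e_m,\id),\qquad \cN\big(0,\diag(2,\dots,m+1)\big).
\]
The first and last satisfy Assumption~\ref{as:1}. The log-odds of the middle ones against the first are $z_1,\dots,z_m$ up to constants, so $\eta$ is itself a one-to-one link.

\textbf{Relaxed heterogeneity.} \citet[Sec.~A.1]{taeb} remark that different pairs of labels may be used to separate different pairs of concepts. Our proof covers this too. Under that condition the linear forms $a_i(\theta)$ are nonzero and pairwise different, so a generic $\theta$ can serve as $\theta^0$, with $\ell_{\theta^0}$ replacing the log-odds in Step~4.

\end{document}
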